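\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,noline]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Shrink}{Shrink}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Rates for Optimistic Meta-Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a meta-learned update rule can minimise a smooth convex function. \citet{F23} proved a rate of $O(1/T^2)$ for rules that are affine in their meta-parameters, given sufficiently accurate hints. We remove both conditions. We then show that much faster convergence is possible when the meta-parameters act in proportion to the gradient, as learning rates and preconditioners do. If the best-tuned rule guarantees a given accuracy in $N$ steps, optimistic meta-learning reaches it with $O(N+K^{1/4}N^{3/4})$ gradients, where $K$ is the normalised squared distance to the tuned meta-parameters. The method does not need the optimal value. A matching lower bound determines the dimension-free deterministic minimax rate over affine rules of this kind.
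\end{abstract}

\section{Introduction}

Meta-gradient methods tune a learning algorithm while it runs, by differentiating its progress with respect to its own parameters. They have been used to adapt learning rates \citep{Baydin} and reinforcement learning objectives \citep{Xu,F22}. Tuning takes time, and a basic question is how much time is lost relative to an algorithm that was well tuned from the start.

\textbf{The learner} minimises a function $f$. From a state $x$, it proposes the point $\varphi(x,w)$, where $\varphi$ is an update rule with meta-parameters $w$. For instance, $\varphi(x,w)=x-w\odot\nabla f(x)$ is gradient descent with element-wise learning rates. \textbf{The meta-learner} chooses $w$ online. It aims to do as well as a good choice $w^*$, which it does not know.

\citet{F23} analysed this interaction for convex $f$ with $L$-Lipschitz gradients. Their main result (Theorem 4 and Corollary 1) is that an optimistic meta-learner, which receives a hint about the next meta-gradient, converges at the rate $O(\tilde\lambda L\|w^*\|^2/T^2)$. Besides a good comparator $w^*$, it requires that $\varphi$ is affine in $w$ and that the hints are accurate. Their sufficient condition for accuracy is
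\begin{equation}\label{eq:old}
\|D\varphi(x',w)^T\nabla f(x)-D\varphi(x'',w')^T\nabla f(x')\|^2\le\tilde\lambda\|\nabla f(x)-\nabla f(x')\|^2
\end{equation}
for all arguments, where $D\varphi$ is the Jacobian in $w$. This is restrictive. For element-wise learning rates, take $x'=x$ and let $x''$ be an unconstrained minimiser. Then \eqref{eq:old} gives $\nabla f(x)\odot\nabla f(x)=0$, so $f$ is constant.

The closest later work is on online scaled gradient methods \citep{Gao24,Gao25,Chu25}, recently extended to stochastic problems \citep{Zhang26}. These learn a matrix $P$ in the rule $x-P\nabla f(x)$. Suppose that $P^*$ removes a fraction $\sigma$ of the optimality gap at each step, and let $K=L^2\|P^*-P_1\|_F^2$, where $P_1$ is the initial matrix. Given the optimal value, the lookahead method of \citet{Gao25} reduces the gap by the factor $(1-\sigma+O(K/T))^T$. Other approaches have bounds that depend on the dimension and are not comparable with ours. They include cutting-plane search for step sizes \citep{Kunstner} and quasi-Newton methods under Lipschitz Hessians \citep{Jiang23,Mokhtari26}. \citet{ChenHazan} bound regret across repeated optimisation episodes. We are not aware of a matching lower bound on the cost of tuning a general update rule within one run.

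Our contributions are the following.
\begin{enumerate}[noitemsep]
\item We prove the $O(1/T^2)$ rate with no condition on hints. At the price of a factor $O(m)$, it extends to all rules that are Lipschitz in $m$ bounded meta-parameters (Section~\ref{sec:analysis}).
\item For gradient-like rules, we replace the polynomial rate by
\[
\Big(1-\sigma\big(\tfrac{T}{T+K}\big)^{1/3}\Big)^{\Omega(T)}
\]
(Section~\ref{sec:fast}). For $T\le K$, this improves the exponent given by the online scaling bound from $\sigma^2T^2/K$ to $\sigma T^{4/3}/K^{1/3}$.
\item We prove that this rate is optimal over affine gradient-like rules, for every $\sigma$ and $K$, up to an absolute constant in the exponent (Section~\ref{sec:lower}).
\end{enumerate}

\section{The meta-learning model}\label{sec:setup}

\paragraph{Problem definition.} Let $f:\rR^n\to\rR$ be convex and $L$-smooth, with a minimiser $x^*$ that need not be unique. Write $\Delta(x)=f(x)-f(x^*)$ and $[T]=\{1,\dots,T\}$. Norms are Euclidean. A \emph{query} at $x$ returns $f(x)$, $\nabla f(x)$ and the map $\varphi(x,\cdot)$. For the usual rules, this map is determined by $x$ and $\nabla f(x)$.

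\paragraph{Update rule.} Let $0\in\cW\subseteq\rR^m$, and let $\varphi:\rR^n\times\cW\to\rR^n$ satisfy
\begin{equation}\label{eq:lip}
\|\varphi(x,w)-\varphi(x,w')\|^2\le\Lambda(x)\|w-w'\|^2
\end{equation}
for some finite $\Lambda(x)$. We assume nothing else about the dependence on $x$. We treat two cases, each with a measure $C(w)$ of the size of a comparator.
\begin{itemize}[noitemsep]
\item \emph{Affine rules:} $\cW$ is closed and convex, $\varphi(x,\cdot)$ is affine, and $C(w)=\|w\|^2$.
\item \emph{General rules:} $\cW$ lies in the ball of radius $R>0$ about $0$, and $C(w)=88mR^2$.
\end{itemize}
A rule is \emph{$\lambda$-gradient-like} if \eqref{eq:lip} holds with $\Lambda(x)=\lambda\|\nabla f(x)\|^2$. This covers $x-P(x,w)\nabla f(x)$ whenever $P(x,\cdot)$ is $\sqrt\lambda$-Lipschitz in operator norm. Scalar, element-wise and matrix step sizes have $\lambda=1$. Both rules in the experiments of \citet{F23} are of this type, the AdaGrad-style rule after the change of variables $w\mapsto w^{-1/2}$.

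A rate of convergence requires that some choice of meta-parameters is good. We use two notions. The first is Definition 1 of \citet{F23}, with the states made explicit. The second does not depend on the trajectory.

\begin{defn}\label{def:good}
Given weights $a_t>0$, states $s_t$ and iterates $\bar x_t$, a comparator $w^*\in\cW$ \emph{preserves regret} if
\[
\textstyle\sum_t a_t\inp{\nabla f(\bar x_t)}{\varphi(s_t,w^*)-x^*}\le0.
\]
For $\sigma\in(0,1]$, it is \emph{$\sigma$-contracting} if $\Delta(\varphi(x,w^*))\le(1-\sigma)\Delta(x)$ for all $x$.
\end{defn}

\paragraph{Algorithm.} Algorithm~\ref{alg:omg} is an optimistic meta-learner with averaging. It is written in terms of a map $\Phi$, a meta-update $\Prox$ and an initialisation $v^\circ$. For affine rules these are
\[
\Phi=\varphi,\qquad \Prox(v;s,g)=\Pi_{\cW}\big(v-D\varphi(s)^Tg\big),\qquad v^\circ=0,
\]
where $\Pi_\cW$ is the projection onto $\cW$. Lemma~\ref{lem:lift} supplies them for general rules. The choice $s_t=\bar x_{t-1}$ gives the model of \citet{F23}.

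Algorithm~\ref{alg:fast} calls Algorithm~\ref{alg:omg} in epochs. Each epoch begins with $\Shrink_k$, a momentum method that makes the gradient small (Lemma~\ref{lem:shrink}). An epoch uses at most $2k+2\le3k$ queries.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{horizon $T$, bound $\bar\Lambda>0$, initialisation $(s_1,v_0)$}
$\alpha_t=t$, \quad $\alpha_{1:t}=t(t+1)/2$, \quad $\beta=1/(4L\bar\Lambda)$, \quad $g_0=\nabla f(\Phi(s_1,v_0))$\;
\For{$t=1,\dots,T$}{
if $t>1$, choose a state $s_t$\;
$w_t=\Prox(v_{t-1};s_t,\beta\alpha_tg_{t-1})$\;
$x_t=\Phi(s_t,w_t)$, \quad $\bar x_t=\sum_{i\le t}\alpha_ix_i/\alpha_{1:t}$, \quad $g_t=\nabla f(\bar x_t)$\;
$v_t=\Prox(v_{t-1};s_t,\beta\alpha_tg_t)$\;
}
\Return{$(\bar x_T,v_T)$}
\caption{Optimistic meta-learning with the current Jacobian.}\label{alg:omg}
\end{algorithm}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{number of epochs $M$, epoch length $k\ge2$, initial point $z_0$}
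$u_0=v^\circ$\;
\For{$j=1,\dots,M$}{
$y_j=\Shrink_k(z_{j-1})$; if $\nabla f(y_j)=0$, stop and return $y_j$\;
$(\bar x,v)=$ output of $k$ rounds of Algorithm~\ref{alg:omg}, with $v_0=u_{j-1}$, all $s_t=y_j$, and $\bar\Lambda=\lambda\|\nabla f(y_j)\|^2$\;
$z_j=$ whichever of $\bar x$ and $y_j$ has the smaller value of $f$\;
$d_j=f(z_{j-1})-f(z_j)$, \quad $\theta_j=k^2\|\nabla f(y_j)\|^2/(4Ld_j)$\;
$u_j=(1-\theta_j)u_{j-1}+\theta_jv$\;
}
\Return{$z_M$}
\caption{Self-normalised optimistic meta-learning.}\label{alg:fast}
\end{algorithm}

\section{Rates for Optimistic Meta-Gradients: An Overview}

We first describe the results informally. Formal statements follow in Sections~\ref{sec:analysis} and~\ref{sec:fast}.

\paragraph{Acceleration without assumptions on hints.} A meta-gradient is the product of a Jacobian and a gradient. For an affine rule, the Jacobian does not depend on $w_t$, so it is known before $w_t$ is chosen. Only the gradient must be predicted, and smoothness of $f$ controls that error. A non-affine rule can be made affine in a larger space of meta-parameters.

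\begin{thm}[Informal]
If $\Lambda$ is bounded by $\bar\Lambda$ and $w^*$ preserves regret, then Algorithm~\ref{alg:omg} gives $\Delta(\bar x_T)\le4\bar\Lambda LC(w^*)/T^2$, whether or not $\varphi$ is affine.
\end{thm}

\paragraph{Beyond $1/T^2$.} For a gradient-like rule, the learner controls how hard the meta-learner's problem is. In $k$ steps it can make $\|\nabla f\|^2$, and hence $\Lambda$, small by a factor $k^2$ relative to the decrease in $f$. Then $k$ optimistic meta-updates gain another factor $k^2$. The damping $\theta_j$ makes the resulting errors telescope, so that the distance to $w^*$ is paid for only once. To state the rate, fix
\begin{equation}\label{eq:K}
K\ge\lambda L^2C(w^*),\quad K>0,\qquad\text{and let}\qquad\nu=\Big(\frac{T}{T+K}\Big)^{1/3}.
\end{equation}

\begin{thm}[Informal]
Let $\varphi$ be gradient-like and $w^*$ be $\sigma$-contracting. With $T\gtrsim1+K^{1/4}$ queries, Algorithm~\ref{alg:fast} reduces the gap by the factor $(1-\sigma\nu)^{\Omega(T)}$. Over affine rules, no deterministic method improves the exponent by more than a constant factor.
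\end{thm}

The tuned rule guarantees a reduction by $\varepsilon$ in $N=\sigma^{-1}\log(1/\varepsilon)$ steps. Table~\ref{tab:rates} compares the cost of matching it. In the first row we grant accurate hints and read $\tilde\lambda$ as $\lambda L\Delta(z_0)$, which bounds $\Lambda/2$ on the initial sublevel set. In the second we optimise the online scaling bound over the comparators $P_1+\rho(P^*-P_1)$, $\rho\in[0,1]$. If $P_1$ is a descent step, these give $(1-\rho\sigma+O(\rho^2K/T))^T$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
& Relative gap, $K^{1/4}\lesssim T\le K$ & Queries for relative gap $\varepsilon$\\
\midrule
\citet{F23}, regret preserved & $O(K/T^2)$ & $O(\sqrt{K/\varepsilon})$\\
\citet{Gao25}, $f(x^*)$ known & $\exp(-\Omega(\sigma^2T^2/K))$ & $O(N+\sqrt{KN/\sigma})$\\
Corollary~\ref{cor:rate} & $\exp(-\Omega(\sigma T^{4/3}/K^{1/3}))$ & $O(N+K^{1/4}N^{3/4})$\\
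Theorem~\ref{thm:lower} (lower bound) & $\exp(-O(\sigma T^{4/3}/K^{1/3}))$ & $\Omega(N+K^{1/4}N^{3/4})$\\
\bottomrule
\end{tabular}
\caption{Rates for affine gradient-like rules. The second row concerns matrix step sizes. The last entry assumes that $\sigma\le1/2$ and that $N$ exceeds an absolute constant.}\label{tab:rates}
\end{table}

As an example, suppose that $\sigma P^{-1}\preceq\nabla^2f\preceq P^{-1}$ for an unknown positive diagonal matrix $P$. The rule $\varphi(x,w)=x-(L^{-1}\mathbf 1+w)\odot\nabla f(x)$ then has a $\sigma$-contracting comparator, with $K=\|LP-I\|_F^2$. Algorithm~\ref{alg:fast} uses $O(n)$ arithmetic per query. Let $\sigma$ be constant, and let $LP$ differ from $I$ in $r$ entries, each in $[1,\kappa]$. Our bound is $O(N+r^{1/4}\sqrt\kappa\,N^{3/4})$. The online scaling bound is $O(N+\kappa\sqrt{rN})$, and the standard bound for Nesterov's method is $O(\sqrt\kappa\,N)$.

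\section{Analysis preliminaries: Regret, Averaging and Small Gradients}

\paragraph{Online optimisation.} Our meta-update is optimistic mirror descent \citep{Chiang,Rakhlin}. The next lemma lists the properties it needs. The construction for general rules adapts chaining with exponential weights \citep{CBL,Gaillard}.

\begin{lem}\label{lem:lift}
For affine and for general rules, there are a convex set $\cV\ni v^\circ$, a map $\Phi:\rR^n\times\cV\to\rR^n$, an update $\Prox$ and a divergence $B\ge0$ with the following properties. Here $u\in\cV$ is arbitrary, and $v$ is any point obtained from $v^\circ$ by finitely many updates and convex combinations.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Each $w\in\cW$ has a representative $\hat w\in\cV$ with $\Phi(\cdot,\hat w)=\varphi(\cdot,w)$ and $2B(\hat w,v^\circ)\le C(w)$.
\item $\|\Phi(s,u)-\Phi(s,v)\|^2\le2\Lambda(s)B(u,v)$.
\item If $v^+=\Prox(v;s,g)$, then $\inp{g}{\Phi(s,v^+)-\Phi(s,u)}\le B(u,v)-B(u,v^+)-B(v^+,v)$.
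\item $B(u,v)$ is finite and convex in $v$.
\end{enumerate}
\end{lem}
Proof: Appendix~\ref{app:proofs}. For general rules, $\Phi$ combines outputs of $\varphi$ over nets of $\cW$ at every scale. Our results for those rules therefore bound the number of queries, and make no claim about running time.

\paragraph{Online-to-batch conversion.} For convex $L$-smooth $f$ and all $x,y$ \citep[Theorem 2.1.5]{Nesterov04},
\begin{equation}\label{eq:coco}
f(y)\ge f(x)+\inp{\nabla f(x)}{y-x}+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.
\end{equation}
In Algorithm~\ref{alg:omg}, define the tangent $\ell_t(x)=f(\bar x_t)+\inp{g_t}{x-\bar x_t}$, so that $\ell_t\le f$. Apply \eqref{eq:coco} with $x=\bar x_t$ and $y=\bar x_{t-1}$, and use $\alpha_{1:t-1}(\bar x_t-\bar x_{t-1})=\alpha_t(x_t-\bar x_t)$. This gives
\[
\alpha_{1:t}f(\bar x_t)-\alpha_{1:t-1}f(\bar x_{t-1})\le\alpha_t\ell_t(x_t)-\tfrac{\alpha_{1:t-1}}{2L}\|g_t-g_{t-1}\|^2\qquad(t\ge2).
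\]
Since $f(\bar x_1)=\ell_1(x_1)$, summing yields the conversion of \citet{Cutkosky} and \citet{Joulani}:
\begin{equation}\label{eq:otb}
\alpha_{1:T}f(\bar x_T)\le\sum_{t=1}^T\alpha_t\ell_t(x_t)-\sum_{t=2}^T\frac{\alpha_{1:t-1}}{2L}\|g_t-g_{t-1}\|^2.
\end{equation}

\paragraph{Making the gradient small.} Define $\Shrink_k(x)=\xi_k$, where $\xi_0=x$, $e_0=0$ and, for $i\in[k]$,
\begin{equation}\label{eq:shrink}
\xi_i=\xi_{i-1}-\tfrac1L\big(\nabla f(\xi_{i-1})+(k-i)e_{i-1}\big),\qquad e_i=e_{i-1}+\tfrac{2}{k-i+2}\big(\nabla f(\xi_i)-e_{i-1}\big).
\end{equation}
This is a simplified form of the method OGM-G of \citet{KimFessler}; see also \citet{Lee}. We need its guarantee in terms of the observed decrease in $f$, and include a proof for completeness.

\begin{lem}\label{lem:shrink}
If $k\ge2$ and $y=\Shrink_k(x)$, then $k^2\|\nabla f(y)\|^2\le4L\,(f(x)-f(y))$.
\end{lem}
Proof: Appendix~\ref{app:proofs}.

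\section{Analysis}\label{sec:analysis}

We begin with a bound against every comparator. It retains the final divergence $B(\hat w,v_T)$, which records what the meta-learner has learned.

\begin{thm}\label{thm:omg}
Let $\varphi$ be an affine or general rule. Run Algorithm~\ref{alg:omg} from a point $v_0$ as in Lemma~\ref{lem:lift}, with any states that satisfy $\Lambda(s_t)\le\bar\Lambda$. Then, for every $w\in\cW$,
\begin{equation}\label{eq:omg}
f(\bar x_T)-\frac1{\alpha_{1:T}}\sum_{t=1}^T\alpha_t\ell_t(\varphi(s_t,w))\le\frac{8\bar\Lambda L}{T(T+1)}\big(B(\hat w,v_0)-B(\hat w,v_T)\big).
\end{equation}
In particular, if $v_0=v^\circ$ and $w^*$ preserves regret for the weights $\alpha_t=t$, then
\[
\Delta(\bar x_T)\le\frac{4\bar\Lambda L\,C(w^*)}{T(T+1)}.
\]
\end{thm}
Proof: Appendix~\ref{app:proofs}.

For affine rules, the proof uses $\bar\Lambda$ only through $\|D\varphi(s_t)^T\delta\|^2\le\bar\Lambda\|\delta\|^2$, where $\delta$ is a difference of two gradients of $f$. Condition \eqref{eq:old} implies this with $\bar\Lambda=\tilde\lambda$. Indeed, $x'=x$ shows that $D\varphi(x'')^T\nabla f(x)$ does not depend on $x''$, and $x''=x'$ then gives the inequality. Thus Theorem~\ref{thm:omg} recovers the rate of \citet{F23} under their condition, and also allows the Jacobian to change arbitrarily between rounds. The proof is unchanged for any norm on $\rR^n$ if gradients are measured in the dual norm.

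\section{Optimism meets Small Gradients}\label{sec:fast}

We now turn to the main result. Running a method that reduces $f$ and then one that reduces $\|\nabla f\|$ is known to multiply their rates \citep{NGGD}. We use the opposite order, with the two methods acting in different spaces. Online scaling normalises each loss by the optimality gap or the squared gradient norm \citep{Gao24}. We normalise by the decrease that the epoch achieves. This is known only afterwards, and enters through $\theta_j$.

Let $\bar\ell_j=\sum_{t\le k}\alpha_t\ell_t/\alpha_{1:k}$ be the average tangent in epoch $j$. Since $\bar\ell_j\le f$, the first bound below also holds with $f$ in place of $\bar\ell_j$.

\begin{thm}\label{thm:main}
Let $\varphi$ be an affine or general rule that is $\lambda$-gradient-like. Unless it stops at a minimiser, Algorithm~\ref{alg:fast} satisfies, for every $w\in\cW$,
\begin{equation}\label{eq:main}
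\sum_{j=1}^M\frac{f(z_j)-\bar\ell_j(\varphi(y_j,w))}{f(z_{j-1})-f(z_j)}\le\frac{16\lambda L^2C(w)}{k^4}.
\end{equation}
Moreover, if $w^*$ is $\sigma$-contracting and $K\ge\lambda L^2C(w^*)$, then
\begin{equation}\label{eq:epochs}
\Delta(z_M)\le\Big(1-\frac{\sigma M}{M+16K/k^4}\Big)^M\Delta(z_0).
\end{equation}
If instead $w^*$ preserves regret, with weight $t/d_j$ on round $t$ of epoch $j$, then \eqref{eq:epochs} holds with $\sigma=1$.
\end{thm}

\begin{proof}
Since $f(z_j)\le f(y_j)$, Lemma~\ref{lem:shrink} gives $4Ld_j\ge k^2\|\nabla f(y_j)\|^2>0$. Hence $\theta_j\in(0,1]$. Apply Theorem~\ref{thm:omg} to epoch $j$, use $f(z_j)\le f(\bar x)$, and divide by $d_j$:
\[
\frac{f(z_j)-\bar\ell_j(\varphi(y_j,w))}{d_j}
\le\frac{32\lambda L^2}{k^3(k+1)}\,\theta_j\big(B(\hat w,u_{j-1})-B(\hat w,v)\big)
\le\frac{32\lambda L^2}{k^3(k+1)}\big(B(\hat w,u_{j-1})-B(\hat w,u_j)\big).
\]
The second inequality is Lemma~\ref{lem:lift}(d). The right side telescopes, and Lemma~\ref{lem:lift}(a) gives \eqref{eq:main}.

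Write $\Delta_j=\Delta(z_j)$ and $r_j=d_j/\Delta_{j-1}\in(0,1]$. Under either hypothesis on $w^*$,
\begin{equation}\label{eq:comp}
\sum_j\frac{\bar\ell_j(\varphi(y_j,w^*))-f(x^*)}{d_j}\le(1-\sigma)\sum_j\frac{\Delta_{j-1}}{d_j}.
\end{equation}
Under contraction this holds term by term, since $\bar\ell_j\le f$ and $\Delta(y_j)\le\Delta_{j-1}$. Regret preservation says that $\sum_jd_j^{-1}(\bar\ell_j(\varphi(y_j,w^*))-\bar\ell_j(x^*))\le0$, and we have $\bar\ell_j(x^*)\le f(x^*)$.

Add \eqref{eq:main} and \eqref{eq:comp}, and substitute $\Delta_j=\Delta_{j-1}-d_j$. We obtain $\sigma\sum_jr_j^{-1}\le M+16K/k^4$. The arithmetic mean $\bar r$ of the $r_j$ is at least their harmonic mean, so $\bar r\ge\sigma M/(M+16K/k^4)$. Finally, as in \citet{Gao24}, the AM--GM inequality gives $\Delta_M/\Delta_0=\prod_j(1-r_j)\le(1-\bar r)^M$.
\end{proof}

The regret bound \eqref{eq:main} assumes nothing about the comparator and does not grow with $M$. It remains to balance the length of the epochs against their number.

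\begin{cor}\label{cor:rate}
In the setting of \eqref{eq:epochs}, let $K$ and $\nu$ be as in \eqref{eq:K}, and suppose that $\nu T\ge24$. With $k=\lceil7/\nu\rceil$ and $M=\lfloor T/(3k)\rfloor$, Algorithm~\ref{alg:fast} makes at most $T$ queries and returns a point $\hat x$ with
\[
\Delta(\hat x)\le(1-\sigma\nu)^{T/96}\,\Delta(z_0).
\]
In particular, if $N=\sigma^{-1}\log(1/\varepsilon)\ge1$, then $O(N+K^{1/4}N^{3/4})$ queries give $\Delta(\hat x)\le\varepsilon\Delta(z_0)$.
\end{cor}
Proof: Appendix~\ref{app:proofs}. The algorithm uses neither $f(x^*)$ nor $\sigma$, and it uses $K$ only to choose $k$. When $\sigma=1$ and $T\gg K$, the rate is $(K/T)^{\Omega(T)}$, which is faster than any linear rate.

\subsection{A matching lower bound}\label{sec:lower}

The next result applies to methods that may query anywhere, see the whole map $\varphi(x,\cdot)$, and return any point. They need not use meta-gradients.

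\begin{thm}\label{thm:lower}
Let $L,\lambda,K>0$ and $\sigma\in(0,1]$, and let $T$ satisfy $\nu T\ge24$. There are dimensions $n,m$ with the following property. For every deterministic method that makes $T$ queries, there are a convex $L$-smooth $f$ with a minimiser, an affine $\lambda$-gradient-like rule on $\cW=\rR^m$, and a $\sigma$-contracting $w^*$ with $\lambda L^2\|w^*\|^2\le K$, such that the output $\hat x$ satisfies
\[
\Delta(\hat x)\ge(1-\sigma\nu)^{1024\,T}\,\Delta(0)>0.
\]
If $\sigma=1$, then $w^*$ also preserves regret, relative to a fixed minimiser, for all weights, states and iterates.
\end{thm}
Proof: Appendix~\ref{app:lower}. For $\sigma\le1/2$ and $N$ above an absolute constant, a reduction by $\varepsilon$ therefore requires $\nu T=\Omega(N)$. This is equivalent to $T=\Omega(N+K^{1/4}N^{3/4})$.

The difficulty is that the rule is itself a source of information. Where the gradient is small, $w$ has little influence, so $\varphi(x,0)$ is close to a good update and is visible to the method. We arrange that this reveals nothing new at any point the method can reach.

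\section{Conclusion}

Optimistic meta-learning attains the rate $O(1/T^2)$ without assumptions on its hints and without convexity in the meta-parameters. For gradient-like rules it is much faster. Matching $N$ steps of the tuned rule costs a multiplicative overhead of order $1+(K/N)^{1/4}$, which is optimal over affine rules when $\sigma\le1/2$.

The lower bound is for deterministic methods in high dimension, and it is a worst case over rules. A particular rule may admit faster tuning. We have not determined the optimal dependence on $m$ for non-affine rules, or the effect of gradient noise.

\begin{thebibliography}{99}\small
\bibitem[Baydin et al.(2018)]{Baydin} A.~G. Baydin, R.~Cornish, D.~Mart\'inez Rubio, M.~Schmidt, F.~Wood. Online learning rate adaptation with hypergradient descent. \emph{ICLR}, 2018.
\bibitem[Carmon et al.(2021)]{Carmon} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points II: first-order methods. \emph{Mathematical Programming}, 2021.
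\bibitem[Cesa-Bianchi and Lugosi(1999)]{CBL} N.~Cesa-Bianchi, G.~Lugosi. On prediction of individual sequences. \emph{Annals of Statistics}, 1999.
\bibitem[Chen and Hazan(2023)]{ChenHazan} X.~Chen, E.~Hazan. A nonstochastic control approach to optimization. arXiv:2301.07902, 2023.
\bibitem[Chiang et al.(2012)]{Chiang} C.-K. Chiang et al. Online optimization with gradual variations. \emph{COLT}, 2012.
\bibitem[Chu et al.(2025)]{Chu25} Y.-C. Chu, W.~Gao, Y.~Ye, M.~Udell. Provable and practical online learning rate adaptation with hypergradient descent. arXiv:2502.11229, 2025.
\bibitem[Cutkosky(2019)]{Cutkosky} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem[Drori(2017)]{Drori} Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{Journal of Complexity}, 2017.
\bibitem[Flennerhag et al.(2022)]{F22} S.~Flennerhag, Y.~Schroecker, T.~Zahavy, H.~van Hasselt, D.~Silver, S.~Singh. Bootstrapped meta-learning. \emph{ICLR}, 2022.
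\bibitem[Flennerhag et al.(2023)]{F23} S.~Flennerhag, T.~Zahavy, B.~O'Donoghue, H.~van Hasselt, A.~Gy\"orgy, S.~Singh. Optimistic meta-gradients. arXiv:2301.03236, 2023.
\bibitem[Gaillard and Gerchinovitz(2015)]{Gaillard} P.~Gaillard, S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
\bibitem[Gao et al.(2024)]{Gao24} W.~Gao, Y.-C. Chu, Y.~Ye, M.~Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.
\bibitem[Gao et al.(2025)]{Gao25} W.~Gao, Y.-C. Chu, Y.~Ye, M.~Udell. Gradient methods with online scaling, Part I: theoretical foundations. arXiv:2505.23081, 2025.
\bibitem[Jiang et al.(2023)]{Jiang23} R.~Jiang, Q.~Jin, A.~Mokhtari. Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence. \emph{COLT}, 2023.
\bibitem[Joulani et al.(2020)]{Joulani} P.~Joulani, A.~Raj, A.~Gy\"orgy, C.~Szepesv\'ari. A simpler approach to accelerated optimization: iterative averaging meets optimism. \emph{ICML}, 2020.
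\bibitem[Kim and Fessler(2021)]{KimFessler} D.~Kim, J.~Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. \emph{Journal of Optimization Theory and Applications}, 2021.
\bibitem[Kunstner et al.(2023)]{Kunstner} F.~Kunstner, V.~S. Portella, M.~Schmidt, N.~Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
\bibitem[Lee et al.(2021)]{Lee} J.~Lee, C.~Park, E.~K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. \emph{NeurIPS}, 2021.
\bibitem[Mokhtari and Patitucci(2026)]{Mokhtari26} A.~Mokhtari, F.~Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.
\bibitem[Nemirovski and Yudin(1983)]{NY} A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
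\bibitem[Nesterov(2004)]{Nesterov04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Nesterov et al.(2021)]{NGGD} Y.~Nesterov, A.~Gasnikov, S.~Guminov, P.~Dvurechensky. Primal--dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optimization Methods and Software}, 2021.
\bibitem[Rakhlin and Sridharan(2013)]{Rakhlin} A.~Rakhlin, K.~Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\bibitem[Xu et al.(2018)]{Xu} Z.~Xu, H.~van Hasselt, D.~Silver. Meta-gradient reinforcement learning. \emph{NeurIPS}, 2018.
\bibitem[Zhang et al.(2026)]{Zhang26} W.~Zhang, W.~Gao, Y.~Ye, M.~Udell. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Notation}

\begin{tabular}{ll}
\toprule
$\Delta(x)$ & Optimality gap $f(x)-f(x^*)$\\
$\Lambda(x)$ & Squared Lipschitz bound for $\varphi(x,\cdot)$\\
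$C(w)$ & $\|w\|^2$ for affine rules, $88mR^2$ for general rules\\
$\sigma$, $N$ & Contraction of the tuned rule, and $\sigma^{-1}\log(1/\varepsilon)$\\
$K$, $\nu$ & Defined in \eqref{eq:K}; they satisfy $K=T(1-\nu^3)/\nu^3$\\
$k$, $M$, $d_j$ & Epoch length, number of epochs, decrease of $f$ in epoch $j$\\
\bottomrule
\end{tabular}

Symbols introduced inside a proof are local to it.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
For affine rules take $\cV=\cW$, $\hat w=w$ and $B(u,v)=\frac12\|u-v\|^2$. Property (c) is the optimality condition of the projection, and the others are immediate.

For general rules, let $\mathcal N_0=\{0\}$. For $i\ge1$, let $\mathcal N_i$ be a maximal $2^{-i}R$-separated subset of $\cW$. Every $w\in\cW$ is within $2^{-i}R$ of some $a_i(w)\in\mathcal N_i$. Comparing volumes gives $|\mathcal N_i|\le(1+2^{i+1})^m\le2^{(i+2)m}$. For $i\ge1$ let
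\[
E_i=\{(a,a')\in\mathcal N_i\times\mathcal N_{i-1}:\|a-a'\|\le3R\,2^{-i}\},\qquad\text{so that}\quad|E_i|\le2^{(2i+3)m}.
\]
For $e=(a,a')\in E_i$, put $\delta_e(s)=\varphi(s,a)-\varphi(s,a')$. Then $\|\delta_e(s)\|\le3R\,2^{-i}\sqrt{\Lambda(s)}$.

Let $\cV$ consist of the sequences $u=(u_i)_{i\ge1}$ in which $u_i$ is a probability vector on $E_i$. Let each $v_i^\circ$ be uniform, and define
\[
\Phi(s,u)=\varphi(s,0)+\sum_{i\ge1}\sum_{e\in E_i}u_i(e)\delta_e(s),\qquad B(u,v)=9R^2\sum_{i\ge1}2^{-i}\KL(u_i\,\|\,v_i).
\]
The first series converges absolutely. Define $v^+=\Prox(v;s,g)$ by
\[
v_i^+(e)\propto v_i(e)\exp\big(-2^i\inp{g}{\delta_e(s)}/(9R^2)\big).
\]

(a) Let $\hat w_i$ be the point mass at $(a_i(w),a_{i-1}(w))\in E_i$. The series for $\Phi(s,\hat w)$ telescopes to $\varphi(s,w)$. Also $B(\hat w,v^\circ)\le9R^2m\log2\sum_i2^{-i}(2i+3)=63R^2m\log2\le44mR^2$.

(b) By Jensen's and Pinsker's inequalities,
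\[
\|\Phi(s,u)-\Phi(s,v)\|^2\le9R^2\Lambda(s)\Big(\sum_i2^{-i}\|u_i-v_i\|_1\Big)^2\le2\Lambda(s)B(u,v).
\]

(d) The exponent in the update is bounded uniformly in $i$ and $e$. Hence updates and convex combinations preserve the property $\inf_{i,e}|E_i|v_i(e)>0$, and this property makes $B(u,v)$ finite. Convexity is inherited from $\KL$.

(c) Substituting the formula for $v_i^+$ gives, for each $i$,
\[
\sum_{e}(v_i^+(e)-u_i(e))\inp{g}{\delta_e(s)}=9R^22^{-i}\big(\KL(u_i\|v_i)-\KL(u_i\|v_i^+)-\KL(v_i^+\|v_i)\big).
\]
Sum over $i$. All the series converge by (d).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Write $g_i=\nabla f(\xi_i)$, $p_i=\xi_i-g_i/L$ and $F_i=f(\xi_i)-\|g_i\|^2/(2L)$. Expanding the square in \eqref{eq:coco} gives
\begin{equation}\label{eq:interp}
F_i-F_l\le\inp{g_i}{p_i-p_l}\qquad\text{for all }i,l.
\end{equation}
For $i\in[k]$ let $b_i=k+1-i$, $S_i=b_i(b_i+1)/2$ and $r_i=(g_i-e_{i-1})/S_i$. By \eqref{eq:shrink},
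\[
e_i=e_{i-1}+b_ir_i,\qquad e_k=g_k,\qquad p_i-p_{i-1}=-\tfrac1L(b_ie_{i-1}+S_ir_i).
\]
Since $S_{i-1}-b_{i-1}=S_i$, we have $g_i-g_{i-1}=S_i(r_i-r_{i-1})$ for $i\ge2$. Put $c_l=1/S_{l+1}-1/S_l>0$ for $l<k$. As $r_1=g_1/S_1$, it follows that $r_i=g_i/S_i-\sum_{l=1}^{i-1}c_lg_l$. Summation by parts and \eqref{eq:interp} now give
\begin{align*}
\frac{F_k-F_0}{S_1}&=\sum_{i=1}^k\frac{F_i-F_{i-1}}{S_i}+\sum_{l=1}^{k-1}c_l(F_l-F_k)\le\sum_{i=1}^k\inp{r_i}{p_i-p_{i-1}}\\
&=-\frac1L\sum_{i=1}^k\big(b_i\inp{r_i}{e_{i-1}}+S_i\|r_i\|^2\big)\le-\frac1{2L}\sum_{i=1}^k\big(\|e_i\|^2-\|e_{i-1}\|^2\big)=-\frac{\|g_k\|^2}{2L},
\end{align*}
where the last inequality uses $S_i\ge b_i^2/2$. Since $F_0\le f(x)$, we get $f(x)-f(\xi_k)\ge(S_1-1)\|g_k\|^2/(2L)$. Finally, $S_1-1\ge k^2/2$ for $k\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:omg}]
Write $\Phi_t=\Phi(s_t,\cdot)$ and $\delta_t=g_t-g_{t-1}$. Apply Lemma~\ref{lem:lift}(c) to both updates in round $t$, and Lemma~\ref{lem:lift}(b) with Young's inequality to the error of the hint:
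\begin{align*}
\beta\alpha_t\inp{g_t}{\Phi_t(v_t)-\Phi_t(\hat w)}&\le B(\hat w,v_{t-1})-B(\hat w,v_t)-B(v_t,v_{t-1}),\\
\beta\alpha_t\inp{g_{t-1}}{\Phi_t(w_t)-\Phi_t(v_t)}&\le B(v_t,v_{t-1})-B(v_t,w_t)-B(w_t,v_{t-1}),\\
\beta\alpha_t\inp{\delta_t}{\Phi_t(w_t)-\Phi_t(v_t)}&\le\tfrac12\beta^2\alpha_t^2\bar\Lambda\|\delta_t\|^2+B(v_t,w_t).
\end{align*}
Adding these and dividing by $\beta$ gives
\[
\alpha_t\big(\ell_t(x_t)-\ell_t(\varphi(s_t,w))\big)\le\frac{B(\hat w,v_{t-1})-B(\hat w,v_t)}{\beta}+\frac{t^2}{8L}\|\delta_t\|^2-\frac{B(w_t,v_{t-1})}{\beta}.
\]
Sum over $t$ and add \eqref{eq:otb}. For $t\ge2$ we have $t^2/8\le t(t-1)/4=\alpha_{1:t-1}/2$, so the negative terms in \eqref{eq:otb} absorb the hint errors.

For $t=1$, note that $\bar x_1=\Phi_1(w_1)$. Adding \eqref{eq:coco} to the same inequality with $x$ and $y$ exchanged gives
\[
\|\delta_1\|^2\le L\inp{\delta_1}{\Phi_1(w_1)-\Phi_1(v_0)}\le L\|\delta_1\|\sqrt{2\bar\Lambda B(w_1,v_0)}.
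\]
Thus $\|\delta_1\|^2/(8L)\le L\bar\Lambda B(w_1,v_0)/4\le B(w_1,v_0)/\beta$, and this error is absorbed too. Dividing by $\alpha_{1:T}$ proves \eqref{eq:omg}.

If $w^*$ preserves regret, then $\sum_t\alpha_t\ell_t(\varphi(s_t,w^*))\le\sum_t\alpha_t\ell_t(x^*)\le\alpha_{1:T}f(x^*)$. The second claim follows from Lemma~\ref{lem:lift}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $7/\nu\le k\le8/\nu$. Hence $T\ge3k$ and $M\ge T/(6k)\ge\nu T/48$. It follows that
\[
\frac{16K}{k^4M}\le\frac{96K}{k^3T}\le\frac{96}{343}(1-\nu^3)\le1-\nu.
\]
By \eqref{eq:epochs}, the relative gap is at most $(1-\sigma/(2-\nu))^{\nu T/48}$. If $\nu\ge1/2$, the claim follows from $1/(2-\nu)\ge\nu$. If $\nu<1/2$, it follows from $1/(2-\nu)\ge1/2$ and Bernoulli's inequality $(1-\sigma/2)^{2\nu}\le1-\sigma\nu$.

The relative gap is at most $\varepsilon$ once $\nu T\ge96N$. Since $(\nu T)^3\ge\frac12\min\{T^3,T^4/K\}$, this holds for some $T=O(N+K^{1/4}N^{3/4})$.
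\end{proof}

\section{The lower bound}\label{app:lower}

This section proves Theorem~\ref{thm:lower}. We may assume that $L=\lambda=1$: the general case follows by using $Lf$, the rule $\varphi(x,L\sqrt\lambda\,w)$ and the comparator $w^*/(L\sqrt\lambda)$. We first extend the resisting oracle argument \citep{NY,Carmon} to update rules.

\begin{lem}\label{lem:rot}
Let $\hat f:\rR^D\to\rR$ be convex and $1$-smooth, with minimum value $0$. Suppose that there are vectors $\omega^1,\dots,\omega^J\in\rR^D$, maps $b:\rR^D\to\rR^D$, $\tau:\rR^D\to[0,\infty)$ and $\iota:\rR^D\to[J]$, and sets $I_0\subseteq\dots\subseteq I_T\subseteq[D]$ such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\tau(z)\le\|\nabla\hat f(z)\|$ and $\hat f(b(z)+\tau(z)\omega^{\iota(z)})\le(1-\sigma)\hat f(z)$ for all $z$;
\item $\sum_j\|\omega^j\|^2\le K$;
\item for $t\in[T]$, if $z$ is supported on $I_{t-1}$, then $\nabla\hat f(z)$ and $b(z)$ are supported on $I_t$;
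\item if $z$ is supported on $I_T$, then $\hat f(z)\ge\varepsilon\hat f(0)$.
\end{enumerate}
Then every deterministic $T$-query method has $\Delta(\hat x)\ge\varepsilon\Delta(0)$ on some instance of the kind in Theorem~\ref{thm:lower}, with $n=D+T+1$ and $m=nJ$.
\end{lem}

\begin{proof}
For $U\in\rR^{n\times D}$ with orthonormal columns and $w=(w^1,\dots,w^J)\in(\rR^n)^J$, write $z=U^Tx$ and define
\[
f(x)=\hat f(z),\qquad\varphi(x,w)=Ub(z)+\tau(z)w^{\iota(z)},\qquad w^*=(U\omega^1,\dots,U\omega^J).
\]
By (i) and (ii), this is a valid instance for every $U$.

We build $U$ as the method runs. Fix the columns in $I_0$ arbitrarily. When query $t$ is made, choose the columns in $I_t\setminus I_{t-1}$ orthogonal to all earlier columns and to the first $t$ queries. At the end, choose the remaining columns orthogonal to all earlier columns, all queries and $\hat x$. The dimension $n$ leaves room for these choices.

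For query $t$, the vector $z$ is supported on $I_{t-1}$. By (iii), the answer depends only on the columns in $I_t$, so it is consistent with the final $U$. Finally, $U^T\hat x$ is supported on $I_T$, and (iv) applies.
\end{proof}

\subsection{The case $\max\{\sigma,\nu\}\ge1/32$}

We use a smoothed maximum of affine functions, in the spirit of \citet{Drori}. Let $\rho=\min\{\sigma,\nu\}\in(0,1)$ and set
\[
q=(1-\rho)^2,\qquad a_i=q^{i-1},\qquad c_i=\sqrt{(1-q)a_i},\qquad D=T+1,\qquad I_t=[t],\qquad J=1.
\]
Define
\[
\hat f(z)=\max\Big\{\sum_{i=1}^D\Big(p_i(a_i-c_iz_i)-\tfrac12c_i^2p_i^2\Big):\ p\ge0,\ \sum_ip_i\le1\Big\}.
\]
The objective is $1$-strongly concave in the variables $c_ip_i$. Hence $\hat f$ is convex and $1$-smooth, and $\nabla\hat f(z)=-(c_ip_i)_i$ at the maximiser $p$. Also
\begin{equation}\label{eq:maxub}
0\le\hat f(z)\le\max_i\,(a_i-c_iz_i)_+,
\end{equation}
so $z^*=(a_i/c_i)_i$ is a minimiser with value $0$.

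Let $\varpi=\sqrt{q/(1-q)^3}$ if $\nu\le\sigma$, and $\varpi=0$ otherwise. Put $\omega^1=\varpi\mathbf 1$, $\tau(z)=\|\nabla\hat f(z)\|$ and
\[
b_i(z)=\Big(\frac{a_i-(1-\sigma)\hat f(z)}{c_i}-\varpi\tau(z)\Big)_+.
\]

\paragraph{Condition (i).} Coordinate $i$ of $b(z)+\tau(z)\omega^1$ is at least $(a_i-(1-\sigma)\hat f(z))/c_i$, so \eqref{eq:maxub} gives (i). If $\sigma=1$, this point dominates $z^*$ in every coordinate, while all gradients of $\hat f$ have non-positive coordinates. Every term in the sum of Definition~\ref{def:good} is then non-positive for $x^*=Uz^*$. This proves the last claim of the theorem.

\paragraph{Condition (ii).} Only the case $\nu\le\sigma$ needs checking. There $1-q=\nu(2-\nu)$. Since $2(1-\nu)\le(2-\nu)^3$,
\[
\|\omega^1\|^2\le\frac{2T(1-\nu)^2}{\nu^3(2-\nu)^3}\le\frac{T(1-\nu)}{\nu^3}\le K.
\]

\paragraph{Condition (iii).} Let $t\le T+1$, and let $z_i=0$ for all $i\ge t$. The derivative of the objective in $p_t$ is $a_t-c_t^2p_t\ge a_{t+1}>0$, so the maximiser has $\sum_ip_i=1$. If $p_i>0$ for some $i>t$, the derivative in $p_i$ is less than $a_{t+1}$, and moving mass from $i$ to $t$ increases the objective. Thus $p$ and the gradient are supported on $[t]$. By Cauchy--Schwarz, and by testing $p_t=1$,
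\begin{equation}\label{eq:chain}
\tau(z)^2\ge\Big(\sum_{i\le t}c_i^{-2}\Big)^{-1}\ge(1-q)^2a_t,\qquad\hat f(z)\ge a_t\,\frac{1+q}2.
\end{equation}
Now let $i>t$. If $\nu\le\sigma$, then $a_i/c_i\le\sqrt{qa_t/(1-q)}\le\varpi\tau(z)$. Otherwise $1-\sigma=\sqrt q$, and
\[
a_i\le qa_t\le\sqrt q\,a_t(1+q)/2\le(1-\sigma)\hat f(z).
\]
In both cases $b_i(z)=0$.

\paragraph{Condition (iv).} At $z=0$ the maximiser has $p_1=1$, so $\hat f(0)=(1+q)/2$. By \eqref{eq:chain} with $t=T+1$, condition (iv) holds with $\varepsilon=q^T=(1-\rho)^{2T}$.

It remains to compare this with the claimed bound. We have $\sigma\nu\ge\rho\max\{\rho,1/32\}$. If $\rho\le1/2$, then $(1-\sigma\nu)^{64}\le e^{-2\rho}\le1-\rho$. If $\rho>1/2$, then $(1-\sigma\nu)^4\le(1-\rho^2)^4\le2(3/4)^3(1-\rho)\le1-\rho$. Hence $\varepsilon\ge(1-\sigma\nu)^{128T}$.

\subsection{The case $\max\{\sigma,\nu\}<1/32$}

Here $\hat f$ is a sum of tridiagonal quadratics, related to the chains of \citet{Nesterov04} and \citet{Carmon}. Each block starts with a stiff section that is too long to cross with $T$ gradients. The update rule reveals these sections one at a time, and each block then takes $k$ further queries to solve. Set
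\[
k=\lfloor1/(32\nu)\rfloor,\qquad J=\lceil(T+1)/k\rceil,\qquad h=T+1,\qquad d=h+2k,\qquad\eta=\sigma/4,\qquad H=T/\eta.
\]
Then $1/(64\nu)\le k\le T\le H$ and $J\le2T/k\le128\nu T$.

\paragraph{One block.} Let $\kappa_1=1$, let $\kappa_i=H$ for $2\le i\le h$, and let $\kappa_i=k$ for $h<i\le d$. For $\zeta\in\rR^d$, with the convention $\zeta_0=1$, define
\[
E(\zeta)=\sum_{i=1}^d\kappa_i(\zeta_i-\zeta_{i-1})^2.
\]
We have $E(0)=1$ and $E(\mathbf 1)=0$. Let $\zeta^\circ_i=\frac12$ for $i\in[h]$, and $\zeta^\circ_{h+l}=\frac12(1-l/k)_+$ for $l\ge1$. Then $E(\zeta^\circ)=\frac12$, and $\zeta^\circ$ is supported on $[h+k-1]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:res}
(1-\zeta_h)^2\le(1+\eta)E(\zeta),\qquad(1-\zeta_d)^2\le(3+\eta)E(\zeta).
\end{equation}

\paragraph{The function.} Let $F_j=(1-4\sigma)^{j-1}$. Put $G_j=F_j-F_{j+1}=4\sigma F_j$ for $j\le J$, and $G_{J+1}=F_{J+1}$. Let $\mu_i=8H$ for $i\le h$, and $\mu_i=8k$ for $i>h$. For $z=(z^1,\dots,z^{J+1})\in(\rR^d)^{J+1}$ define
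\[
\hat f(z)=\sum_{j=1}^{J+1}G_jE(\zeta^j),\qquad\text{where}\quad\zeta^j_i=z^j_i/\sqrt{G_j\mu_i}.
\]
With $\kappa_{d+1}=0$, we have $\nabla^2E\preceq\operatorname{diag}(4(\kappa_i+\kappa_{i+1}))\preceq\operatorname{diag}(\mu_i)$. So $\hat f$ is convex and $1$-smooth. Its minimum value is $0$, and $\hat f(0)=1$.

\paragraph{The rule.} For $j\in[J]$, define two points $P_j$ and $Q_j$. Both have $\zeta^l=\mathbf 1$ for $l<j$ and $\zeta^l=0$ for $l>j$. In block $j$, the point $P_j$ has $\zeta^j=\zeta^\circ$ and the point $Q_j$ has $\zeta^j=\mathbf 1$. Thus
\[
\hat f(P_j)=F_{j+1}+G_j/2,\qquad\hat f(Q_j)=F_{j+1}.
\]
Let $\tau_j=\sqrt{G_j/(768k^2)}$. Define $\omega^j$ so that $\tau_j\omega^j$ agrees with $Q_j$ on the last $2k$ coordinates of block $j$ and vanishes elsewhere.

Given $z$, let $j=\iota(z)$ be the least $j\in[J]$ with $\hat f(z)\ge F_{j+1}+G_j/4$.
\begin{enumerate}[label=(R\arabic*),noitemsep]
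\item If $\hat f(z)\ge F_{j+1}+3G_j/4$, set $\tau(z)=0$ and $b(z)=P_j$.
\item Otherwise, set $\tau(z)=\min\{\tau_j,\|\nabla\hat f(z)\|\}$ and $b(z)=Q_j-\tau(z)\omega^j$.
\end{enumerate}
If there is no such $j$, set $\iota(z)=J$ and $\tau(z)=0$, and let $b(z)$ be the minimiser of $\hat f$.

\paragraph{Conditions (i) and (ii).} The tuned update is $P_j$ in (R1) and $Q_j$ in (R2). Let $c=F_{j+1}+3G_j/4$ in the first case and $c=F_{j+1}+G_j/4$ in the second. Then $c\le\hat f(z)$ and $c\le F_j$. The tuned update has value
\[
c-G_j/4=c-\sigma F_j\le(1-\sigma)c\le(1-\sigma)\hat f(z).
\]
This proves (i). For (ii), we have $\|\omega^j\|^2=2k\cdot8kG_j/\tau_j^2=12288k^4$. Hence
\[
\sum_j\|\omega^j\|^2\le24576\,Tk^3\le\frac{3T}{4\nu^3}\le K.
\]

\paragraph{The supports.} For $t\in[T+1]$, write $t=(j-1)k+r$ with $j\in[J]$ and $r\in[k]$. Let $I_{t-1}$ contain all coordinates of the blocks before $j$, the first $h+k+r-2$ coordinates of block $j$, and the first $t-1$ coordinates of each later block. These sets are nested. A gradient extends the support by at most one coordinate in each block, so the gradient part of (iii) holds.

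Fix $z$ supported on $I_{t-1}$, and write $\zeta=\zeta^j$. Each later block has a zero in coordinate $h$, so its energy is at least $1-\eta$ by \eqref{eq:res}. The weights of these blocks sum to $F_{j+1}$. In block $j$ we have $\zeta_{d-1}=\zeta_d=0$, so $E(\zeta)\ge1/(3+\eta)\ge5/16$. Since $\eta F_{j+1}\le G_j/16$,
\begin{equation}\label{eq:level}
\hat f(z)\ge F_{j+1}+G_j\big(E(\zeta)-\tfrac1{16}\big)\ge F_{j+1}+G_j/4.
\end{equation}

\paragraph{Condition (iii).} By \eqref{eq:level}, one of (R1) and (R2) applies, with $\iota(z)\le j$. If $\iota(z)<j$, or if (R1) applies, then $b(z)$ is supported on $I_{t-1}$.

It remains to treat (R2) with $\iota(z)=j$. In this case \eqref{eq:level} gives $E(\zeta)<13/16$. By \eqref{eq:res}, $(1-\zeta_h)^2\le\frac{13}{16}(1+\eta)\le(\frac{11}{12})^2$, and so $\zeta_h\ge1/12$. For $l\in[2k-1]$ put $\delta_l=\zeta_{h+l-1}-2\zeta_{h+l}+\zeta_{h+l+1}$. Differentiating, and summing by parts with $\zeta_{d-1}=\zeta_d=0$, we find
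\[
\frac{\partial\hat f}{\partial z^j_{h+l}}=-\sqrt{G_jk/2}\;\delta_l,\qquad\zeta_h=\sum_{l=1}^{2k-1}l\,\delta_l.
\]
Since $\sum_{l<2k}l^2\le8k^3/3$, Cauchy--Schwarz gives
\[
\|\nabla\hat f(z)\|^2\ge\frac{3G_j\zeta_h^2}{16k^2}\ge\frac{G_j}{768k^2}=\tau_j^2.
\]
Hence $\tau(z)=\tau_j$, and $b(z)$ is $Q_j$ with the last $2k$ coordinates of block $j$ set to zero. This vector is also supported on $I_{t-1}$, which proves (iii).

\paragraph{Condition (iv).} By \eqref{eq:level} with $t=T+1$, condition (iv) holds with
\[
\varepsilon=F_{J+1}=(1-4\sigma)^J\ge e^{-8\sigma J}\ge e^{-1024\sigma\nu T}\ge(1-\sigma\nu)^{1024T}.
\]
In both cases Lemma~\ref{lem:rot} applies, and Theorem~\ref{thm:lower} follows. \qed

\end{document}
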